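# Thompson Variable Selection under Sequential Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Variable Selection (TVS) treats predictors as bandit arms whose mean rewards depend on the subset played. Its known regret bound requires informative feedback about every variable in every subset, a requirement that correlated predictors typically violate. We replace it with *sequential identifiability*, under which feedback about a variable may be arbitrarily misleading until certain other variables are correctly included or excluded. Under this condition we prove a finite-time regret bound with the exact coefficient of $\log T$. The condition is the weakest of its kind: every other pattern of margin conditions admits history-dependent feedback with linear regret. For monotone feedback, it is necessary and sufficient on each individual instance. Under the original assumption, our bound is linear rather than quadratic in the number of predictors, and for independent rewards its leading coefficient matches a lower bound for all uniformly good policies. We also correct the consistency theorem for TVS.

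**Keywords:** *Combinatorial Bandits, Iterated Dominance, Regret Bounds, Thompson Sampling, Variable Selection*

## 1 Variable Selection with Misleading Feedback

How important a predictor appears depends on which other predictors are in the model. A noise variable can stand in for an omitted signal. A signal can be lost among many irrelevant covariates, or become visible only alongside another signal. Any method that learns from small subsets of variables must therefore cope with feedback that points the wrong way.

Liu and Ročková (2023) proposed Thompson Variable Selection (TVS), which passes random subsets to a learner and reinforces the variables that the learner uses. Their main theorem bounds the regret when the mean rewards depend on the subset. It assumes, however, that each mean stays on the correct side of $1/2$ in every subset. This excludes all three phenomena above.

For means that do not depend on the subset, much is known. Thompson sampling attains the lower bound of Lai and Robbins (1985) with single plays (Kaufmann et al., 2012; Agrawal and Goyal, 2017) and its analogue with multiple plays (Komiyama et al., 2015). Luedtke et al. (2019) allow a known indifference point, and in that special case our asymptotic coefficient is the familiar one. Combinatorial versions were analyzed by Wang and Chen (2018) and Perrault et al. (2020).

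For subset-dependent feedback, Yang et al. (2021) study an upper confidence bound algorithm with a fixed subset size. They assume that each optimal arm has its smallest mean in the optimal set. The closest precedent for our condition is the *ordered importance property* of Staerk et al. (2021). It orders the signals so that each is selected once its predecessors are present, and it implies convergence of their AdaSub algorithm. Their feedback is deterministic given the data, and their analytical results on speed use a stronger, unordered condition.

This paper analyzes the unmodified TVS algorithm under an ordering condition on both signals and noise. We find the exact leading term of the regret, bound the remainder explicitly, and prove converses. The main tools are two inequalities for a single arm (Lemmas 3 and 4). They hold for arbitrary feedback and show that the damage done by misleading feedback is at most linear in its amount.

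Section 2 reviews TVS and Section 3 introduces sequential identifiability. Section 4 states the results, Section 5 gives examples, and Section 6 discusses what remains open. The Appendix contains the proofs.

## 2 Thompson Variable Selection Revisited

There are $p$ arms, indexed by $[p]=\{1,\dots,p\}$. Playing $S_t\subseteq[p]$ in round $t$ reveals rewards $\gamma_i^t\in\{0,1\}$ for $i\in S_t$. Given the past and $S_t=S$, the reward vector has a fixed law with marginal means $\theta_i(S)$. Its coordinates may be arbitrarily dependent. We call this collection of laws an *instance*. In Theorem 3(a) we also consider *history-dependent feedback*, where the laws used in round $t$ may depend on earlier rounds.

Let $s_i(t)$ and $f_i(t)$ count the successes and failures of arm $i$ before round $t$. As in the regret analysis of Liu and Ročková, we use uniform priors and the threshold $1/2$. TVS draws

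$$\tilde\theta_i(t)\sim \mathrm{Beta}(s_i(t)+1,\,f_i(t)+1)$$

independently, plays $S_t=\{i:\tilde\theta_i(t)\ge 1/2\}$, and updates the counts of the played arms. The model it reports is $\widehat S_t=\{i:s_i(t)\ge f_i(t)\}$, the set of arms with posterior mean at least $1/2$.

Fix a target $S^\star$ of size $q^\star$. Its elements are *signals* and the other arms are *noise*. For a loss $\Delta(S)\ge0$ with $\Delta(S^\star)=0$, put

$$Reg(T)=\mathbb E\sum_{t=1}^T\Delta(S_t),\qquad \Lambda=\max_{S\ne S^\star}\frac{\Delta(S)}{|S\triangle S^\star|},\qquad \Delta_{\max}=\max_S\Delta(S).$$

Note that $\Lambda\le\Delta_{\max}$. The regret of Liu and Ročková is the case $\Delta(S)=r(S^\star)-r(S)$, where $S^\star$ maximizes

$$r(S)=D\sum_{i\in S}\big(2\theta_i(S)-1\big),\qquad D=\log\frac{1+\sqrt5}{2}.$$

Another choice is the Hamming loss $|S\triangle S^\star|$.

They call $S^\star$ *strongly identifiable* with margin $\alpha$ if, for all $S\ni i$, signals satisfy $\theta_i(S^\star)\ge\theta_i(S)>1/2+\alpha$ and noise arms satisfy $\theta_i(S)<1/2-\alpha$. Under this assumption their Theorem 1 states that

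$$Reg(T)\le\Delta_{\max}\left[\frac{8p\log T}{\alpha^2}+c(\alpha)q^\star+\Big(2+\frac4{\alpha^2}\Big)p\right],\tag{1}$$

where $c(\alpha)$ has order $\alpha^{-3}$ as $\alpha\to0$.

## 3 Identifiability as an Elimination Problem

Put $\sigma_i=1$ for signals and $\sigma_i=-1$ for noise. We say that $S$ *agrees with $S^\star$ on $K$* if $S\cap K=S^\star\cap K$.

**Assumption 1.** The set $S^\star$ is *sequentially identifiable* with margin $\alpha\in(0,1/2)$ and depth $h$. This means that there is a partition of $[p]$ into layers $J_1,\dots,J_h$ such that

$$\sigma_i\big(\theta_i(S)-1/2\big)\ge\alpha\tag{2}$$

whenever $i\in J_k\cap S$ and $S$ agrees with $S^\star$ on $J_1\cup\dots\cup J_{k-1}$.

The algorithm knows neither the layers nor the margin. Strong identifiability implies Assumption 1 with $h=1$. At the other extreme, with singleton layers, the last arm is constrained in just one of the $2^{p-1}$ subsets containing it.

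It helps to view each arm as a player who earns $\theta_i(S)-1/2$ by entering the model and $0$ by staying out. Assumption 1 says that iterated strict dominance solves this game. We call its strict equilibria *stable sets*. Thus $S$ is stable if

$$\theta_i(S)>1/2\ \text{ for } i\in S,\qquad \theta_i(S\cup\{i\})<1/2\ \text{ for } i\notin S.$$

A sequentially identifiable set is stable, and induction on the layers shows that it is the only stable set. In particular, an instance has at most one sequentially identifiable set.

## 4 Regret Analysis

### 4.1 The Regret Bound

Let $\mathrm{kl}$ be the Bernoulli relative entropy, and write

$$d(\mu)=\mathrm{kl}(\mu,1/2)=\mu\log(2\mu)+(1-\mu)\log(2-2\mu).$$

For a noise arm $i$, put $\theta_i^\circ=\theta_i(S^\star\cup\{i\})$ and $\Delta_i=\Delta(S^\star\cup\{i\})$. Finally, let

$$Q=\frac\alpha2\,\log\Big(\frac{87p}{\alpha}\Big)\prod_{k=1}^h\Big(1+\frac{48|J_k|}{\alpha^3}\Big).$$

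**Theorem 1.** *Suppose Assumption 1 holds. For each noise arm choose $\mu_i\in(0,1/2)$ with $\mu_i\ge\theta_i^\circ$. Let $\kappa=\max_{i\notin S^\star}\log(1/(2\mu_i))/d(\mu_i)$, with $\kappa=0$ if there is no noise arm. Then TVS satisfies, for every $T\ge1$,*

$$Reg(T)\le\sum_{i\notin S^\star}\frac{\Delta_i}{d(\mu_i)}\,\log(T+2)+3(1+\kappa)\Lambda Q.\tag{3}$$

*Moreover,*

$$\lim_{T\to\infty}\frac{Reg(T)}{\log T}=\sum_{i\notin S^\star}\frac{\Delta_i}{d(\theta_i^\circ)}.\tag{4}$$

*Proof.* Appendix (Section A).

When all $\theta_i^\circ$ are positive, we may take $\mu_i=\theta_i^\circ$. Then (3) has the exact leading term and a remainder independent of $T$. Misleading feedback affects only this remainder.

At depth one there is a simpler bound, which compares directly with (1).

**Corollary 1.** *If Assumption 1 holds with $h=1$, in particular under strong identifiability, then*

$$Reg(T)\le\frac{\Lambda}{\alpha^2}\left[\frac{p-q^\star}{2}\log(T+2)+6q^\star\log\frac{44}{\alpha}\right].\tag{5}$$

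*Proof.* Appendix (Section A).

Consider the loss $r(S^\star)-r(S)$ under strong identifiability. Since $\Delta(S)\le D(q^\star+|S\setminus S^\star|)$, we have $\Lambda\le D(q^\star+1)$. In contrast, $\Delta_{\max}\ge\Delta([p])\ge2D\alpha(p-q^\star)$. For fixed $q^\star$ and $\alpha$, the bound (1) is therefore quadratic in $p$, while (5) is linear. The term per signal also drops from order $\alpha^{-3}$ to $\alpha^{-2}\log(1/\alpha)$.

The next result shows that this last order is sharp, and that the remainder in (3) must grow exponentially with the depth.

**Proposition 1.** *Consider TVS with the Hamming loss.*

*(a) If $p=q^\star=1$ and $\theta_1=1/2+\alpha$, then $\lim_T Reg(T)\ge(1/8-o(1))\,\alpha^{-2}\log(1/\alpha)$ as $\alpha\to0$.*

*(b) Fix $\alpha<1/64$. There is $c_\alpha>0$ with the following property. For every $h$, some instance with $p=h$, depth $h$ and margin $\alpha$ has $Reg(T_h)\ge c_\alpha(64\alpha)^{-(h-1)}$ at a horizon $T_h$ where the first term of (3), with $\mu_i=\theta_i^\circ$, is $O_\alpha(h^2)$.*

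*Proof.* Appendix (Section D).

Part (b) is a counterpart for TVS of the exponential barriers that Wu et al. (2021) found for other learning rules in dominance-solvable games.

### 4.2 Optimality

Call a policy *uniformly good* if, on every sequentially identifiable instance, its expected number of rounds $t\le T$ with $S_t\ne S^\star$ is $o(T^a)$ for all $a>0$. TVS is uniformly good by Theorem 1.

**Theorem 2.** *Suppose Assumption 1 holds with all noise arms in the last layer, and the rewards are independent given the played set. Then every uniformly good policy satisfies*

$$\liminf_{T\to\infty}\frac{Reg(T)}{\log T}\ge\sum_{i\notin S^\star}\frac{\Delta_i}{d(\theta_i^\circ)}.$$

*Proof.* Appendix (Section B).

In this sense TVS is asymptotically optimal on every strongly identifiable instance with independent rewards.

### 4.3 Necessity

A *pattern* is a collection $\mathcal G$ of pairs $(i,S)$ with $i\in S$. Feedback *obeys* $\mathcal G$ with margin $\alpha$ if (2) holds in every round for all pairs in $\mathcal G$. A pattern is *sequential* if it contains the pairs required by Assumption 1 for some choice of layers.

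An instance is *monotone* if no mean equals $1/2$ and moving toward $S^\star$ never destroys a correct sign. Formally, whenever $i\in S\cap S'$ and $S'\triangle S^\star\subseteq S\triangle S^\star$,

$$\sigma_i(\theta_i(S)-1/2)>0\quad\Longrightarrow\quad\sigma_i(\theta_i(S')-1/2)>0.$$

**Theorem 3.** *Suppose $\Delta(S)>0$ for all $S\ne S^\star$, and consider TVS.*

*(a) If $\mathcal G$ is sequential, then $Reg(T)=O(\log T)$ for all history-dependent feedback that obeys $\mathcal G$ with a positive margin. If $\mathcal G$ is not sequential, then for every $\alpha\in(0,4^{-p}]$ some history-dependent feedback obeys $\mathcal G$ with margin $\alpha$ and gives $\liminf Reg(T)/T>0$.*

*(b) On any instance with a stable set other than $S^\star$, we have $\liminf Reg(T)/T>0$.*

*(c) On a monotone instance, the following are equivalent:*

1. *$S^\star$ is sequentially identifiable.*
2. *$Reg(T)=O(\log T)$.*
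3. *$Reg(T)=o(T)$.*
4. *There is no stable set other than $S^\star$.*

*Proof.* Appendix (Section C).

The equivalence of 1 and 4 is a version of the link between uniqueness of equilibrium and dominance solvability in supermodular games (Milgrom and Roberts, 1990).

### 4.4 Consistency

Theorem 2 in the arXiv version of Liu and Ročková asserts that, almost surely, $S_t=S^\star$ for all large $t$. This fails whenever a noise arm exists. An arm's inclusion probability is positive and stays unchanged until the arm is next played, so every arm is played infinitely often. Their proof replaces a sum over rounds by a sum over play counts, although one count can persist for many rounds. The conclusion does hold for the reported model, and under our weaker assumption.

**Theorem 4.** *Under Assumption 1, $\mathbb E\sum_{t\ge1}|\widehat S_t\triangle S^\star|\le6Q$. In particular, almost surely $\widehat S_t=S^\star$ for all large $t$.*

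*Proof.* Appendix (Section A).

## 5 Sequential Identifiability in Action

### 5.1 Correlated Predictors

Let $Y=X'\beta+\epsilon$, where $X\sim N(0,\Sigma)$, $\Sigma$ is positive definite, $\epsilon$ is independent centered Gaussian noise of positive variance, and $\beta$ has support $S^\star$. In each round, regress $Y$ on the variables in $S_t$ using a fresh batch of observations. Reward variable $i$ if its two-sided $t$-test rejects at a fixed level $\eta\in(0,1/2)$.

**Proposition 2.** *For Lebesgue-almost every $\beta_{S^\star}$ and every sufficiently large batch size, Assumption 1 holds with $h\le2$ and $\alpha=1/2-\eta$. For the Hamming loss,*

$$Reg(T)=\big(1+o(1)\big)\frac{p-q^\star}{d(\eta)}\log T$$

*provided $q^\star<p$. If some noise variable is correlated with some signal, then for almost every $\beta_{S^\star}$ and every sufficiently large batch size, no set is strongly identifiable.*

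*Proof.* We use the genericity argument behind partial faithfulness (Bühlmann et al., 2010). Given $X_S$, the response follows a Gaussian linear model with coefficients $\beta(S)=\Sigma_{SS}^{-1}\Sigma_{S,[p]}\beta$. Hence $\theta_i(S)=\eta$ if $\beta_i(S)=0$. Otherwise $\theta_i(S)\to1$ as the batch size grows.

For $i\in S\cap S^\star$, the coefficient $\beta_i(S)$ is a linear form in $\beta_{S^\star}$ that equals one at the $i$th unit vector. It is therefore nonzero almost everywhere. For a noise arm $i$ and $S\supseteq S^\star\cup\{i\}$, we have $\beta_i(S)=0$. There are finitely many subsets, so we may take $J_1=S^\star$ and $J_2=[p]\setminus S^\star$ and apply (4).

If a noise variable $i$ is correlated with a signal, then $\beta_i(\{i\})=(\Sigma\beta)_i/\Sigma_{ii}$ is nonzero almost everywhere. For large batches, $\theta_i(\{i\})$ and $\theta_i(S^\star\cup\{i\})$ then lie on opposite sides of $1/2$. ∎

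The leading term does not depend on $\Sigma$. In this example the true support need not maximize $r$, because omitting a signal can make many proxies look useful. This is our reason for allowing a general loss.

### 5.2 Dilution and Interactions

Suppose noise arms always have means below $1/2$, while signals have means above $1/2$ only in subsets of size at most $m$, where $m\ge q^\star$. Assumption 1 then holds with the noise in the first layer and the signals in the second.

Now suppose $S^\star=\{1,2\}$ is a pure interaction, so that $\theta_i(\{i\})<1/2$ for every arm $i$. The empty set is stable, and Theorem 3(b) gives linear regret however strong the joint effect is.

## 6 Discussion

TVS tolerates misleading feedback as long as the variables can be resolved in some order. The leading term of its regret is then determined by the subsets $S^\star\cup\{i\}$, and the depth of the ordering enters only the remainder.

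Several questions remain. The powers of $1/\alpha$ in $Q$ and in Proposition 1(b) are both linear in $h$, but they do not match. Theorem 2 does not cover dependent rewards or noise arms in early layers. The general converse in Theorem 3(a) uses history-dependent feedback and a small margin, and we do not characterize the individual non-monotone instances on which TVS succeeds.

# Appendix

## A Proof of Theorem 1

### A.1 Inclusion Probabilities

For counts $s,f$ with $n=s+f$, the inclusion probability is

$$\rho(s,f)=\mathbb P\big(\mathrm{Beta}(s+1,f+1)\ge\tfrac12\big)=\mathbb P\big(\mathrm{Bin}(n+1,\tfrac12)\le s\big).\tag{6}$$

The use of this identity, and the idea of controlling $1/\rho$, come from Agrawal and Goyal (2017). From (6),

$$\rho(s,f)=1-\rho(f,s),\qquad\rho(s+1,f)\ge\rho(s,f),\qquad\rho(s,f+1)\ge\tfrac12\rho(s,f).\tag{7}$$

Also, $\rho(s,f)\ge1/2$ if and only if $s\ge f$. For $|v|\le1$ define

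$$M_v=M_v(s,f)=(1-v)^s(1+v)^f.$$

This is the likelihood ratio of the mean $(1-v)/2$ against $1/2$. We will integrate it over $v$, in the spirit of the method of mixtures (Robbins, 1970).

**Lemma 1.** *Let $\varepsilon_n=1/(4\sqrt{n+2})$ and $\rho=\rho(s,f)$. Then:*

*(a) $\rho M_v\le1$ and $(1-\rho)M_{-v}\le1$ for $0\le v<1$;*

*(b) $\rho\,(n+2)\int_0^1vM_v\,dv\le1$;*

*(c) $(1-\rho)/\rho\le12(n+2)\int_{\varepsilon_n}^1vM_v\,dv$.*

*Proof.* (a) We have $\rho\le\mathbb P(\mathrm{Bin}(n,1/2)\le s)$, and $M_v(k,n-k)$ is nonincreasing in $k$. Hence

$$\rho M_v\le\sum_{k\le s}\binom nk2^{-n}M_v(k,n-k)\le1.$$

Exchanging $s$ and $f$ gives the second inequality.

(b) Put $W=f-s$, $L_j=\int_0^1v^jM_v\,dv$ and $U_j=\int_0^1v^jM_{-v}\,dv$. A change of variable gives $\rho=U_0/(U_0+L_0)$. The derivative of $(1-v^2)M_v$ is $(W-(n+2)v)M_v$. Integrating over $[0,1]$, and then exchanging $s$ and $f$, gives

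$$(n+2)L_1=1+WL_0,\qquad(n+2)U_1=1-WU_0.\tag{8}$$

In particular $WU_0\le1$. Since $\rho L_0=(1-\rho)U_0$,

$$\rho(n+2)L_1=\rho+(1-\rho)WU_0\le1.$$

(c) First let $W\ge0$. Put $w_n=\int_0^1(1-v^2)^{n/2}dv$. Then

$$w_n\le\min\{1,\sqrt{\pi/(2n)}\}\le2/\sqrt{n+2}.$$

The probability density on $[0,1]$ proportional to $(1-v^2)^{n/2}$ has mean $1/((n+2)w_n)$. Multiplying $(1-v^2)^{n/2}$ by the nondecreasing function $((1+v)/(1-v))^{W/2}$ gives $M_v$, and dividing by it gives $M_{-v}$. Therefore

$$\frac{U_1}{U_0}\le\frac1{(n+2)w_n}\le\frac{L_1}{L_0},\qquad\text{and so}\qquad\frac{L_1}{L_0}\ge2\varepsilon_n.$$

By (8), $W\le(n+2)L_1/L_0$, and hence

$$\frac1{U_0}=W+(n+2)\frac{U_1}{U_0}\le2(n+2)\frac{L_1}{L_0}.$$

Thus $(1-\rho)/\rho=L_0/U_0\le2(n+2)L_1$. Finally, $\int_0^{\varepsilon_n}vM_v\,dv\le\varepsilon_nL_0\le L_1/2$. This proves (c) with constant $4$.

Now let $W<0$, so that $\rho\ge1/2$. For $0\le v\le4\varepsilon_n$ we have $M_vM_{-v}=(1-v^2)^n\ge1/e$. By (a), $M_v\ge(1-\rho)/e$. Consequently,

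$$(n+2)\int_{\varepsilon_n}^{4\varepsilon_n}vM_v\,dv\ge\frac{15}{32e}(1-\rho)\ge\frac{15}{64e}\cdot\frac{1-\rho}{\rho}.$$

Since $64e/15<12$, the proof is complete. ∎

### A.2 A Single Arm under Arbitrary Feedback

Let $\mathbb E_t$ denote expectation given the history before round $t$. The *drift* of a process $X_t$ is $\mathbb E_t[X_{t+1}-X_t]$. Put

$$\rho_i(t)=\rho(s_i(t),f_i(t)),\qquad x_i(t)=\mathbb E_t\big[2\theta_i(S_t\cup\{i\})-1\big].$$

Given the history, arms are included independently. So arm $i$ is played with probability $\rho_i(t)$, and given that it is played, $\xi=2\gamma_i^t-1$ has mean $x_i(t)$. A play multiplies $M_v$ by $1-v\xi$.

The next three lemmas use only these facts. They need no identifiability assumption and hold for history-dependent feedback. We drop the index $i$ and write $M_v(t)=M_v(s(t),f(t))$.

**Lemma 2.** *For $0\le v<1$, we have $\mathbb E\log M_v(T+1)\le\log(T+2)$.*

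*Proof.* By (7), a play increases $1/\rho$ by at most $1/\rho$. It occurs with probability $\rho$, so the drift of $1/\rho(t)$ is at most one. As $\rho(1)=1/2$, we get $\mathbb E[1/\rho(T+1)]\le T+2$. Now apply Lemma 1(a) and Jensen's inequality. ∎

**Lemma 3.** *For $0<m<1$,*

$$\mathbb E\sum_{t\le T}(1-\rho(t))\le\frac{24}{m^2}\log\frac{87}m+\frac{24}{m^2}\,\mathbb E\sum_{t\le T}(m-x(t))_+.$$

*Proof.* For $0<v\le1$ define

$$g_n(v)=12v\sum_{k\ge n}(k+2)\,\mathbb I(v\ge\varepsilon_k)\,(1-mv)^{k-n},\qquad\Psi(s,f)=\int_0^1M_v\,g_{s+f}(v)\,dv.$$

These functions satisfy

$$g_n(v)=12(n+2)v\,\mathbb I(v\ge\varepsilon_n)+(1-mv)g_{n+1}(v).\tag{9}$$

We first bound $\Psi(0,0)$. For $0<y<1$,

$$\sum_{k\ge0}(k+2)(1-y)^k\le\frac2{y^2},\qquad\sum_{k\ge0}(k+2)^2(1-y)^k\le\frac4{y^3}.$$

The first bound gives $g_0(v)\le24/(m^2v)$. The second, together with $\mathbb I(v\ge\varepsilon_k)\le16v^2(k+2)$, gives $g_0(v)\le768/m^3$. Splitting the integral at $m/32$ yields

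$$\Psi(0,0)\le\frac{24}{m^2}\Big(1+\log\frac{32}m\Big)\le\frac{24}{m^2}\log\frac{87}m.$$

By (9), $g_n\le(1-m)^{-n}g_0$, so $\Psi$ is finite everywhere.

Next, dropping the indicators gives

$$vg_{n+1}(v)\le12v^2\sum_{j\ge0}(n+3+j)(1-mv)^j=\frac{12(n+2)v}{m}+\frac{12}{m^2}.$$

By Lemma 1(a) and (b),

$$\rho\int_0^1vM_vg_{n+1}\,dv\le\frac{12}m+\frac{12}{m^2}\le\frac{24}{m^2}.$$

Using (9) and Lemma 1(c), the drift of $\Psi$ is

$$\begin{aligned}
\rho\int_0^1M_v\big[(1-xv)g_{n+1}-g_n\big]dv
&=-12\rho(n+2)\int_{\varepsilon_n}^1vM_v\,dv+(m-x)\rho\int_0^1vM_vg_{n+1}\,dv\\
&\le-(1-\rho)+\frac{24}{m^2}(m-x)_+.
\end{aligned}$$

Sum over $t\le T$, take expectations, and use $\Psi\ge0$. ∎

For a noise arm, $\sum_t\rho(t)$ diverges, so no direct analogue of Lemma 3 can hold. We bound a truncated square instead.

**Lemma 4.** *For $0<m<1$,*

$$\mathbb E\sum_{t\le T}\frac{p\rho(t)^2}{1+p\rho(t)}\le\frac4{m^2}\log(1+p)+\frac2m\,\mathbb E\sum_{t\le T}(m+x(t))_+.$$

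*Proof.* Put $v=m/2$ and $Y_t=p/M_v(t)$. Then $Y_1=p$, and $Y_t\ge p\rho(t)$ by Lemma 1(a). A play multiplies $Y$ by $(1+v\xi)/(1-v^2)$. By concavity, the drift of $\log(1+Y)$ is at most

$$\frac{\rho Y}{1+Y}\cdot\frac{v(x+v)}{1-v^2}\le\frac v{1-v^2}\left[(m+x)_+-v\,\frac{\rho Y}{1+Y}\right].$$

Summing and using $\log(1+Y)\ge0$ gives

$$\mathbb E\sum_{t\le T}\frac{\rho(t)Y_t}{1+Y_t}\le\frac{\log(1+p)}{v^2}+\frac1v\,\mathbb E\sum_{t\le T}(m+x(t))_+.$$

The claim follows because $y/(1+y)$ is increasing. ∎

### A.3 Induction on the Layers

Let $e_i(t)$ be the probability, given the history, that $i\in S_t\triangle S^\star$. It equals $1-\rho_i(t)$ for signals and $\rho_i(t)$ for noise. Define

$$\phi_i(t)=\begin{cases}e_i(t),&i\in S^\star,\\[2pt] \dfrac{pe_i(t)^2}{1+pe_i(t)},&i\notin S^\star.\end{cases}$$

For $K\subseteq[p]$ let $y_K=\sum_{i\in K}e_i$. The function $H(y)=y^2/(1+y)$ is convex, with $H(0)=0$ and $H(y)\le y$. Jensen's inequality gives

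$$y_K\min(1,y_K)\le2H(y_K)\le\frac2p\sum_{i\in K}H(pe_i)\le2\sum_{i\in K}\phi_i.\tag{10}$$

**Lemma 5.** *Under Assumption 1, $\sum_{i=1}^p\mathbb E\sum_{t\ge1}\phi_i(t)\le Q$.*

*Proof.* Let $K_k=J_1\cup\dots\cup J_k$ and $Q_k=\sum_{i\in K_k}\mathbb E\sum_t\phi_i(t)$, with $Q_0=0$. Fix $i\in J_k$. Let $c_t$ be the conditional probability that $S_t$ disagrees with $S^\star$ on $K_{k-1}$. Since $i\notin K_{k-1}$, Assumption 1 gives

$$\sigma_ix_i(t)\ge2\alpha(1-c_t)-c_t\ge2\alpha-2c_t.$$

Hence

$$(\alpha-\sigma_ix_i(t))_+\le(2c_t-\alpha)_+\le c_t^2/\alpha.$$

A union bound gives $c_t\le\min(1,y_{K_{k-1}}(t))$. By (10),

$$\mathbb E\sum_t(\alpha-\sigma_ix_i(t))_+\le2Q_{k-1}/\alpha.$$

Apply Lemma 3 if $i$ is a signal and Lemma 4 if it is noise, in both cases with $m=\alpha$, and let $T\to\infty$. With $\ell=\log(87p/\alpha)$, either lemma gives

$$\mathbb E\sum_t\phi_i(t)\le\frac{24\ell}{\alpha^2}+\frac{48Q_{k-1}}{\alpha^3}.$$

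Summing over $i\in J_k$ yields

$$Q_k+\frac{\alpha\ell}2\le\Big(1+\frac{48|J_k|}{\alpha^3}\Big)\Big(Q_{k-1}+\frac{\alpha\ell}2\Big).$$

Iterating this inequality proves the lemma. ∎

### A.4 The Upper Bound

Call a round *regular* if $S_t=S^\star$ or $S_t=S^\star\cup\{i\}$ for a noise arm $i$. Let

$$V=\sum_{t\ge1}|S_t\triangle S^\star|\;\mathbb I(t\text{ is irregular}).$$

An omitted signal always contributes to $V$. An included noise arm contributes only if some other arm is also wrong. By conditional independence of the inclusions, (10) and Lemma 5,

$$\mathbb EV\le\mathbb E\sum_t\Big[\sum_{i\in S^\star}e_i(t)+y_{[p]}(t)\min\big(1,y_{[p]}(t)\big)\Big]\le3Q.\tag{11}$$

For a noise arm $i$, let $R_i(T)$ count the rounds $t\le T$ with $S_t=S^\star\cup\{i\}$. Let $I_i$ count all irregular rounds in which $i$ is played. Then $\sum_{i\notin S^\star}I_i\le V$.

Take $v=1-2\mu_i$. A play of $S^\star\cup\{i\}$ increases $\log M_v$ for arm $i$, in conditional expectation, by

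$$\theta_i^\circ\log(2\mu_i)+(1-\theta_i^\circ)\log(2-2\mu_i)\ge d(\mu_i).$$

Any other play of $i$ changes it by at least $\log(2\mu_i)$. Lemma 2 therefore gives

$$d(\mu_i)\,\mathbb ER_i(T)\le\log(T+2)+\log\Big(\frac1{2\mu_i}\Big)\mathbb EI_i.$$

Finally,

$$Reg(T)\le\sum_{i\notin S^\star}\Delta_i\,\mathbb ER_i(T)+\Lambda\,\mathbb EV.$$

Since $\Delta_i\le\Lambda$, the last two displays and (11) prove (3). Letting $T\to\infty$ and then $\mu_i\downarrow\theta_i^\circ$ proves the upper half of (4).

### A.5 The Matching Lower Bound

We use a standard waiting-time argument; see arXiv:2612.47415 for the single-play case. Fix a noise arm $i$. Let $\tau_n$ be the time of its $n$th play, $s_n$ its number of successes in the first $n$ plays, and $\rho^{(n)}=\rho(s_n,n-s_n)$. Given the history through $\tau_n$, the wait $\tau_{n+1}-\tau_n$ is geometric with mean $1/\rho^{(n)}$. In particular, every $\tau_n$ is finite almost surely.

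By (11), $I_i<\infty$ almost surely. The rewards of $i$ at successive plays of $S^\star\cup\{i\}$ are i.i.d., so $s_n/n\to\theta_i^\circ$. The usual lower bound on binomial coefficients gives

$$\rho^{(n)}\ge\frac12\binom n{s_n}2^{-n}\ge\frac{e^{-nd(s_n/n)}}{2(n+1)}.$$

By Markov's inequality and the Borel–Cantelli lemma, $\tau_{n+1}-\tau_n\le n^2/\rho^{(n)}$ for all large $n$. Hence $\log\tau_{n+1}\le n(d(\theta_i^\circ)+o(1))$ almost surely.

If $i$ has been played $n$ times by round $T$, then $T<\tau_{n+1}$ and $R_i(T)\ge n-I_i$. Thus

$$\liminf_{T\to\infty}\frac{R_i(T)}{\log T}\ge\frac1{d(\theta_i^\circ)}\quad\text{almost surely}.$$

Fatou's lemma and $Reg(T)\ge\sum_{i\notin S^\star}\Delta_i\,\mathbb ER_i(T)$ complete the proof of (4). ∎

### A.6 Proofs of Corollary 1 and Theorem 4

Suppose $h=1$. For a noise arm, every play increases $\log M_{2\alpha}$ in conditional expectation by at least $d(1/2-\alpha)\ge2\alpha^2$. By Lemma 2, its expected number of plays is at most $\log(T+2)/(2\alpha^2)$.

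For a signal, $x_i(t)\ge2\alpha$ in every round. Lemma 3 with $m=2\alpha$ bounds its expected number of omissions by $6\alpha^{-2}\log(44/\alpha)$. Since $\Delta(S)\le\Lambda|S\triangle S^\star|$, Corollary 1 follows.

For Theorem 4, note that $i\in\widehat S_t\triangle S^\star$ implies $e_i(t)\ge1/2$, and hence $\phi_i(t)\ge1/6$. Now apply Lemma 5. ∎

## B Proof of Theorem 2

We use the change-of-measure method of Lai and Robbins (1985), in the form given by Garivier et al. (2019). Fix a noise arm $i$ and $\nu\in(1/2,1)$. Form a second instance by changing the single mean $\theta_i(S^\star\cup\{i\})$ to $\nu$, keeping the rewards independent.

In the second instance, $S^\star\cup\{i\}$ is sequentially identifiable with layers

$$J_1,\ \dots,\ J_{h-1},\ J_h\setminus\{i\},\ \{i\},$$

where an empty layer is omitted. Indeed, the conditions on the other arms are unchanged, and the only condition on $i$ concerns the set $S^\star\cup\{i\}$.

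Let $\mathbb P$ and $\mathbb P'$ be the laws of the first $T$ rounds in the two instances, and let $A=\{R_i(T)<T/2\}$. For a uniformly good policy, Markov's inequality gives $\mathbb P(A)\to1$ and $\mathbb P'(A)=o(T^{a-1})$ for every $a\in(0,1)$. By the chain rule and data processing for relative entropy,

$$\mathbb ER_i(T)\,\mathrm{kl}(\theta_i^\circ,\nu)=\mathrm{KL}(\mathbb P,\mathbb P')\ge\mathbb P(A)\log\frac1{\mathbb P'(A)}-\log2\ge(1-a-o(1))\log T.$$

Let $T\to\infty$, then $a\downarrow0$ and $\nu\downarrow1/2$. Multiplying by $\Delta_i$ and summing over the noise arms proves the theorem. ∎

## C Proof of Theorem 3

We use two observations.

**Trapping.** Let $X_t\ge0$ be determined by the history before round $t$, and let $c>0$. Suppose that, on a positive-probability event determined before round $t_0$, we have $X_{t_0}\le c/2$, and the drift is nonpositive at every $t\ge t_0$ with $X_t\le c$. Then, with positive probability, $X_t\le c$ for all $t\ge t_0$. To see this, stop the process when it first exceeds $c$ and apply the maximal inequality for nonnegative supermartingales.

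**Elimination.** Given a pattern $\mathcal G$, start from $K=\emptyset$. Add an arm $i\notin K$ to $K$ whenever $(i,S)\in\mathcal G$ for all $S\ni i$ that agree with $S^\star$ on $K$. If this reaches $[p]$, the pattern is sequential. Otherwise it stops at some $K\ne[p]$ with the following properties.

- **(E1)** If $i\in K$, then $(i,S)\in\mathcal G$ for every $S\ni i$ that agrees with $S^\star$ on $K\setminus\{i\}$.
- **(E2)** If $i\notin K$, there is a set $S^{(i)}\ni i$ that agrees with $S^\star$ on $K$ and has $(i,S^{(i)})\notin\mathcal G$.

### C.1 Part (a)

If $\mathcal G$ is sequential, Sections A.2–A.4 apply to history-dependent feedback with $\mu_i=1/2-\alpha$. They use only that (2) holds in each round. This gives (3).

Suppose $\mathcal G$ is not sequential, and take $K$ and $S^{(i)}$ as above. Call a reward of arm $i$ *correct* if $2\gamma_i^t-1=\sigma_i$. Put $Z_i=\sigma_i(s_i-f_i)$ and $n_i=s_i+f_i$. Generate conditionally independent rewards as follows.

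- If $i\in K$ or $Z_i=0$, the reward is correct with probability one.
- If $i\notin K$ and $Z_i>0$, it is correct with probability zero in $S^{(i)}$, and with probability $1/2+\alpha$ in every other set.

This feedback obeys $\mathcal G$ with margin $\alpha$. It keeps $Z_i\ge0$, so $e_i\le1/2$ for all arms. Put $B=(1+2\alpha)/(1-2\alpha)\le3$ and

$$X=\sum_{i\notin K}\Big(\frac{B^{Z_i}}{n_i^2}+2\sum_{k\ge n_i}\frac1{k^2}\Big).$$

If $X\le1$, then $Z_i\le2\log n_i/\log B$ for $i\notin K$. By (6), $|\rho(s,f)-1/2|=O\big((|s-f|+1)/\sqrt n\big)$. We can therefore choose an even $n_0$ such that $X\le1$ and $\min_{i\notin K}n_i\ge n_0$ together imply $e_i\ge1/4$ for all $i\notin K$.

In such a state, fix $i\notin K$. Each arm $j\ne i$ takes the status prescribed by $S^{(i)}$ with probability at least $1/4$. Hence $S_t\cup\{i\}=S^{(i)}$ with probability at least $4^{1-p}\ge4\alpha$. There are two cases.

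- If $Z_i>0$, then $\sigma_ix_i\le-2\alpha$. A play does not increase $B^{Z_i}$ in expectation, because $(1/2-\alpha)B+(1/2+\alpha)/B=1$.
- If $Z_i=0$, a play raises the first term of the $i$th summand by at most $2/n_i^2$ and lowers the second by $2/n_i^2$.

So $X$ has nonpositive drift in such states.

With positive probability, TVS plays $[p]$ in each of the first $n_0$ rounds and every arm outside $K$ receives alternately correct and incorrect rewards. Then $Z_i=0$ and $n_i=n_0$ for $i\notin K$, so $X\le1/2$ if $n_0$ is large enough. By trapping, with positive probability $e_i(t)\ge1/4$ for all $i\notin K$ and all $t>n_0$. Thus $\mathbb P(S_t\ne S^\star)$ is bounded away from zero, and the regret is linear. ∎

### C.2 Part (b)

Let $S^\dagger\ne S^\star$ be stable. In this part, define the signs $\sigma_i$ and the error probabilities $e_i$ relative to $S^\dagger$. Choose $b\in(0,1/2)$ such that $\sigma_i(\theta_i(S^\dagger\cup\{i\})-1/2)\ge b$ for all $i$. Put

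$$Y_i=1/M_{-\sigma_ib}(s_i,f_i),\qquad X=\sum_iY_i.$$

By Lemma 1(a), $e_i\le Y_i$. A play of $i$ multiplies $Y_i$ by $(1-b\sigma_i\xi)/(1-b^2)$, which is at most $2$.

If $X\le b/2$, then $S_t\ne S^\dagger$ has conditional probability at most $b/2$. As in Lemma 5, $\sigma_ix_i\ge2b-2(b/2)=b$. The expected multiplier is then at most one for every arm, so $X$ has nonpositive drift.

It remains to reach $X\le b/4$ with positive probability. Consider the fixed schedule that plays $S^\dagger\cup\{i\}$ for $n_1$ rounds for each $i\notin S^\dagger$, and then plays $S^\dagger$ for $n_2$ rounds. A play of $S^\dagger\cup\{i\}$ multiplies $Y_i$ in expectation by at most $\lambda=(1-2b^2)/(1-b^2)<1$. At the end of the schedule,

$$\mathbb EX\le p\lambda^{n_1}+p\,2^{pn_1}\lambda^{n_2}.$$

Choose $n_1$ and then $n_2$ so that this is at most $b/4$. Some finite history with $X\le b/4$ then has positive probability under the schedule. It also has positive probability under TVS, which gives every set positive probability in every round.

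By trapping, $X\le b/2$ from then on with positive probability. Hence $\mathbb P(S_t=S^\dagger)$ is bounded away from zero, and the regret is linear. ∎

### C.3 Part (c)

Theorem 1 gives $1\Rightarrow2$, the implication $2\Rightarrow3$ is immediate, and part (b) gives $3\Rightarrow4$.

Suppose 1 fails. Let $\mathcal G$ consist of the pairs with $\sigma_i(\theta_i(S)-1/2)>0$, where the signs again refer to $S^\star$. There are finitely many pairs, so they share a positive margin, and $\mathcal G$ cannot be sequential. Take $K$ from the elimination procedure and put

$$S^\dagger=S^\star\triangle([p]\setminus K)\ne S^\star.$$

For $i\in K$, (E1) gives $(i,S^\dagger\cup\{i\})\in\mathcal G$. For $i\notin K$, we have

$$S^{(i)}\triangle S^\star\subseteq(S^\dagger\cup\{i\})\triangle S^\star,$$

so (E2) and monotonicity give $(i,S^\dagger\cup\{i\})\notin\mathcal G$.

No mean equals $1/2$. Therefore $\theta_i(S^\dagger\cup\{i\})-1/2$ has sign $\sigma_i$ on $K$ and sign $-\sigma_i$ off $K$. This says that $S^\dagger$ is stable, so 4 fails. ∎

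## D Proof of Proposition 1

**(a)** Put $m=2\alpha$. By the geometric waiting times of Section A.5, the expected total number of omissions is $\sum_{n\ge0}(\mathbb E[1/\rho^{(n)}]-1)$. After $n$ plays, $\mathbb EM_v=(1-mv)^n$. Lemma 1(b) gives

$$\mathbb E\frac1{\rho^{(n)}}\ge(n+2)\int_0^1v(1-mv)^n\,dv=\frac{\mathbb P(\mathrm{Beta}(2,n+1)\le m)}{m^2(n+1)}.$$

For $n\ge4/m$, the probability on the right is at least $1/2$ by Markov's inequality. All terms of the series are nonnegative. Keeping those with $4/m\le n\le m^{-2}$ gives the lower bound

$$\frac{\log(1/m)}{2m^2}-O(m^{-2}),$$

which proves (a).

**(b)** Let $p=h$ and $S^\star=\emptyset$, with rewards independent given the played set. Put $\theta_k(S)=1$ if $k-1\in S$, and $\theta_k(S)=1/2-\alpha$ otherwise. Assumption 1 holds with $J_k=\{k\}$.

Let $g=\lfloor1/(8\alpha)\rfloor\ge1/(16\alpha)$. Choose an integer $T_1\ge1$ such that $gLe^{-L/(8g)}\le0.03$ for all $L\ge T_1$, and put $T_k=T_1g^{k-1}$. Let $A_k$ be the event that arm $k$ is played in every round up to $T_k$. The probability of $A_1$ is positive and depends only on $\alpha$. We claim that $\mathbb P(A_k\mid A_{k-1})\ge1/4$.

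Arms $1,\dots,k-1$ are not affected by arm $k$. Condition on a trajectory of these arms in $A_{k-1}$, and put $L=T_{k-1}$. The potential signed rewards $\xi_1,\xi_2,\dots$ of arm $k$ are then independent. They equal one up to round $L$, and have mean at least $-2\alpha$ afterwards.

Arm $k$ is played in each of the first $L$ rounds with probability $\prod_{j=1}^L(1-2^{-j})>0.28$. For $L\le t<gL$, we have $\mathbb E\sum_{u\le t}\xi_u\ge L-2\alpha gL\ge3L/4$. Let $\zeta_u$ be independent fair signs. By (6) and (7),

$$1-\rho(s,f)\le\mathbb P\Big(\sum_{u\le s+f}\zeta_u\ge s-f\Big).$$

By Hoeffding's inequality, the probability that arm $k$ is first omitted in round $t+1$ is therefore at most

$$\mathbb P\Big(\sum_{u\le t}(\zeta_u-\xi_u)\ge0\Big)\le\exp\Big(-\frac{(3L/4)^2}{4t}\Big)\le e^{-L/(8g)}.$$

A union bound gives $\mathbb P(A_k\mid A_{k-1})\ge0.28-0.03=1/4$, as claimed. Consequently,

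$$Reg(T_h)\ge T_h\,\mathbb P(A_h)\ge\mathbb P(A_1)\,(g/4)^{h-1}\ge\mathbb P(A_1)\,(64\alpha)^{-(h-1)}.$$

At this horizon the first term of (3) is $h\log(T_h+2)/d(1/2-\alpha)=O_\alpha(h^2)$. ∎
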